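# How Much Expert Knowledge Does State-Action Aggregation Need? A Trichotomy for Deterministic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Goetschalckx, Ramon, Blockeel and Bruynooghe aggregate state-action pairs using a difference function with values in a partial order Θ, together with two monotone functions that convert differences into error bounds. We determine when the expert may omit the conversion functions. We consider deterministic domains with bounded rewards and a fixed start state, and orders with a least and a greatest element. Let $N$ bound the number of centers that the full knowledge would store for any one time step. With the full knowledge, a number of episodes linear in $N$ suffices. Without the conversion functions, and for sufficiently long horizons, there are exactly three cases. The number stays linear if Θ has finite width and does not contain two arbitrarily long incomparable chains. It is exponential in $N$ for every other order of finite width. For infinite width, it is not bounded by any function of $N$ times a polynomial in the number of actions and the horizon.

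**Keywords:** Reinforcement Learning, State Aggregation, Lower Bounds

## 1 Introduction

Aggregation makes large reinforcement learning problems manageable, provided that the learner knows which situations are similar. The SAGA algorithm [8] obtains this information from an expert. A function $\theta$ describes the difference between two state-action pairs by an element of a partial order $\Theta$. A function $\beta$ bounds how a difference evolves, and a function $\Delta R$ bounds its effect on the reward. The choice of $\Theta$ is left open in [8].

These inputs are not equally easy to supply. An expert may know that one difference is smaller than another without knowing how much reward either is worth. A natural improvement of [8] would therefore ask only for $\theta$, and merely assume that suitable $\beta$ and $\Delta R$ exist.

In this paper we determine, for deterministic domains, the orders for which this improvement is possible. Let $N$ bound the number of centers per time step, let $q$ be the number of actions, and let $T$ be the planning horizon. With the full knowledge, $2NqT$ episodes suffice. With $\theta$ alone, a fixed order with a least and a greatest element behaves as follows, for $N\ge13$ and $T\ge N\ln(6N)$.

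| Order $\Theta$ | Necessary | Sufficient |
|---|---|---|
| Finite width, no two arbitrarily long incomparable chains | $\Omega(N)$ | $O(NqT)$ |
| Finite width, two arbitrarily long incomparable chains | $2^{\Omega(N)}$ | $2^{O(N)}q^3T$ |
| Infinite width | $q^{\Omega(N)}$ for prime $q\ge N^2$ | $q^T$ (exhaustive search) |

Total orders belong to the first row, and the second row already occurs at width two. No order has a growth rate in $N$ between linear and exponential. We also show that the dependence on a finite width $w\ge N^8$ lies between $w^{\Omega(N)}$ and $w^{O(N)}$ when $q\ge w^{1/4}$. Finally, when differences are pairs of real numbers, exponentially many episodes in the effective horizon can be needed even for $N=3$ and $q=2$.

Section 2 recalls the setting and earlier work. Section 3 gives the algorithm and the upper bounds. Section 4 constructs the domains that prove the lower bounds, and Section 5 discusses the limits of the results.

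## 2 Background and Related Work

### 2.1 Background

We consider a deterministic Markov Decision Process with states $S$, a set $A$ of $q\ge2$ actions, a start state $s_0$ and a discount factor $\gamma<1$. Arriving in $s$ gives reward $R(s)\in[0,1]$. We write $H=1/(1-\gamma)$, and $x^+$ for the state reached from the state-action pair $x$.

An *episode* executes actions from $s_0$ and reveals the resulting states and rewards. The *loss* of an action sequence is the optimal discounted return from $s_0$ minus the return of that sequence.

For deterministic domains, the knowledge of [8] consists of a difference function $\theta$, which we take to be symmetric, and functions $\beta:\Theta\to\Theta$ and $\Delta R:\Theta\to[0,\infty]$. For all pairs $x,y$ and actions $a$, they satisfy

$$|R(x^+)-R(y^+)|\le\Delta R(\theta(x,y)),\tag{1}$$

$$\theta\big((x^+,a),(y^+,a)\big)\le\beta(\theta(x,y)),\tag{2}$$

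$$\beta\text{ and }\Delta R\text{ are monotone.}\tag{3}$$

Put $B(d)=\sum_{i\ge0}\gamma^i\Delta R(\beta^i(d))$. If $x$ and $y$ are followed by the same actions, their difference after $i$ steps is at most $\beta^i(\theta(x,y))$, by induction. Their returns over any number of steps therefore differ by at most $B(\theta(x,y))$. This is Lemma 1 of [8].

Given an error bound $\epsilon$, we call $x$ and $y$ *close* if $B(\theta(x,y))\le\epsilon$, and *far* otherwise. SAGA uses a greedy rule: a pair becomes a center if it is far from all earlier centers.

Throughout, $\Theta$ has a least element $0$ and a different greatest element $\infty$. Its *width* is the supremum of the sizes of its antichains. A *down-set* is a set that contains everything below each of its members. We say that $\Theta$ *contains* $\mathbf k+\mathbf k$ if it has two chains of $k$ elements such that every element of one is incomparable with every element of the other. We use Dilworth's theorem [4]: a finite order of width at most $w$ can be partitioned into at most $w$ chains.

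### 2.2 Related Work

Guarantees in terms of covering numbers and related dimensions are known when a metric and its relation to the domain are given [10, 15, 16]. Our bound for full knowledge is of this familiar kind and serves only as a baseline. For function optimization, Munos [14] showed that a hierarchy of partitions can replace knowledge of the smoothness.

Omitting $\beta$ and $\Delta R$ leaves a family of candidate similarity relations, one for each down-set of $\Theta$. Maillard et al. [12] select among state representations at a cost polynomial in their number. Jiang et al. [9] treat nested abstractions with batch data.

The closest lower bound we know is that of Modi et al. [13, Proposition B.1]. They show that an unstructured family of exponentially many abstractions can require exponentially many episodes, even if one candidate is a small bisimulation. Their proof hides a reward in a tree, as in [11], and so do ours. Their result leaves open what happens between nested and unstructured families. We show that two unknown thresholds already cause exponential hardness, and we locate the boundary over all orders $\Theta$. Our upper bounds do not depend on the number of candidates, which may be infinite.

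We borrow several techniques. The random colouring in Section 4 follows Erdős [6], but condition (2) forces many edges to share a colour. Random graphs with dependencies of this general kind are studied in [3]. Lemma 3 uses the sampling argument of [7], and the backward pass of our algorithm is in the spirit of [1]. The orders in our linear case also appear in a different problem: First-Fit partitions them into few chains [2, 5].

## 3 Theory and Algorithm

We first define the learning problem. We then show how to choose centers without knowing which pairs are close, and how to learn with these centers.

### 3.1 Needed Domain Knowledge

**Definition 1 (Size).** *The knowledge has size at most $N$ at error bound $\epsilon$ if every list of $N+1$ pairs that can occur at the same time step has two close entries.*

Lists may contain repetitions, so every reachable pair is close to itself. The greedy rule stores at most $N$ centers from any one time step.

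**Definition 2 (Episodes needed without $\beta$ and $\Delta R$).** *A learner is given $S,A,s_0,\gamma,\Theta,\theta,\epsilon,N$ and $T$. It is promised that some $\beta$ and $\Delta R$ satisfy (1)–(3) and give size at most $N$. With probability at least $1/2$, it must return an action sequence with loss at most*

$$\frac{2\epsilon}{1-\gamma}+\frac{\gamma^T}{1-\gamma}.\tag{4}$$

*We write $E_\Theta(N,q,T)$ for the least number of episodes that suffices on all such problems with $q$ actions.*

The first term of (4) is the error bound stated in [8]. We use it as a target and do not rely on its proof there. The second term accounts for rewards after time $T$.

### 3.2 Constructing the Aggregation

Let $V$ be a finite list of pairs that can occur at the same time step. Entries in different positions count as different.

**Definition 3 (Cover).** *An $(M,m)$-cover of $V$ consists of a set $K\subseteq V$ of at most $M$ centers and, for each $x\in V$, a set $L(x)\subseteq K$ of at most $m$ candidates, at least one of which is close to $x$.*

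The learner need not know which candidate is close. If $B$ is known, the greedy rule gives an $(N,1)$-cover.

Let $P=\{\theta(x,y):x,y\in V\}$. Call a down-set $D$ of $P$ *admissible* if, among any $N+1$ entries of $V$, two have their difference in $D$. The learner can list the admissible down-sets. By (3) and the promise, the unknown set

$$D^*=\{d\in P:B(d)\le\epsilon\}$$

is one of them.

In this subsection $\Theta$ has finite width $w$. We fix a partition of $P$ into chains $C_1,\dots,C_w$, some possibly empty. A down-set meets each chain in an initial segment.

**Lemma 1.** *Suppose that $\Theta$ does not contain $\mathbf k+\mathbf k$, and put $W=(w^2k)^w$. Then the learner can construct a $(WN,W)$-cover of $V$.*

*Proof.* We first bound the size of a family $\mathcal F$ of down-sets of $P$, none of which contains another. Put $\kappa=w(k-1)$.

For down-sets $D$ and $D'$, every element of $D\setminus D'$ is incomparable with every element of $D'\setminus D$. If both sets had more than $\kappa$ elements, each would contain a chain of $k$ elements. Hence

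$$\min(|D\setminus D'|,\,|D'\setminus D|)\le\kappa.$$

We claim that $|\mathcal F|\le(1+w\kappa)^r$ if the members of $\mathcal F$ agree on all but $r$ of the chains. This is clear for $r=0$. For $r>0$, let $D_0$ be a member of least cardinality. Every other member $D$ has $1\le|D_0\setminus D|\le\kappa$. So, on one of the $r$ chains, $D$ is obtained from $D_0$ by removing the top $i$ elements, for some $1\le i\le\kappa$. Grouping the members by such a chain and by $i$ gives at most $w\kappa$ groups, each agreeing on one more chain. By induction,

$$|\mathcal F|\le1+w\kappa(1+w\kappa)^{r-1}\le(1+w\kappa)^r.$$

Since $1+w\kappa\le w^2k$, there are at most $W$ inclusion-minimal admissible down-sets. For each of them, apply the greedy rule as if it were $D^*$. This gives at most $N$ centers and assigns every entry to a center, with centers assigned to themselves. Let $K$ contain all these centers, and let $L(x)$ contain those assigned to $x$. Some minimal admissible down-set is contained in $D^*$, and the center it assigns to $x$ is close to $x$. $\square$

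With long incomparable chains, the number of minimal admissible down-sets can no longer be bounded in this way. Say that $U\subseteq V$ *protects* an entry $x$ if every admissible $D$ contains $\theta(x,y)$ for some $y\in U\setminus\{x\}$. The entry $y$ may depend on $D$.

**Lemma 2.** *Every $U\subseteq V$ leaves fewer than $(2w)^N$ of its own members unprotected.*

*Proof.* For each unprotected $x\in U$, choose an admissible $D_x$ that contains no $\theta(x,y)$ with $y\in U\setminus\{x\}$. Form the complete graph on the unprotected members, and give the edge $\{x,y\}$ the colour $c$ for which $\theta(x,y)\in C_c$. The sets $D_x\cap C_c$ and $D_y\cap C_c$ are nested. We can therefore orient each edge so that

$$x\to y\text{ in colour }c\quad\Longrightarrow\quad D_y\cap C_c\subseteq D_x.$$

In any set of $(2w)^i$ vertices with $i\ge1$, some vertex has at least $((2w)^i-1)/2$ outgoing edges. At least $(2w)^{i-1}$ of these have the same colour.

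Suppose there are $(2w)^N$ vertices. Repeatedly choose such a vertex and pass to its out-neighbours in that colour. This gives $v_1,\dots,v_{N+1}$ and colours $c_1,\dots,c_N$ such that $v_i\to v_j$ in colour $c_i$ whenever $i<j$.

Put $z=v_{N+1}$. For $i<j$, the difference $\theta(v_i,v_j)$ lies in $C_{c_i}$ but not in $D_{v_i}$. Since $v_i\to z$ in colour $c_i$, it does not lie in $D_z$ either. These $N+1$ entries contradict the admissibility of $D_z$. $\square$

**Lemma 3.** *Put $M=4q(2w)^N$. If $|V|\le qM$, the learner can construct an $(M,M)$-cover of $V$.*

*Proof.* If $|V|\le M$, keep every entry. Otherwise let $U$ be a uniformly random set of $r=M/2$ entries, and let $x$ be uniform in $V\setminus U$. Given $U\cup\{x\}$, the entry $x$ is uniform in this set. By Lemma 2, the probability that $U$ does not protect $x$ is at most $(2w)^N/(r+1)$. The expected number of unprotected entries outside $U$ is thus at most $qM(2w)^N/r=M/2$.

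The learner can search for a set $U$ that meets this bound. Let $K$ consist of $U$ and the entries that $U$ does not protect, and put $L(x)=K$ for all $x$. Entries of $K$ are close to themselves. Every other entry is close to a member of $U$, because $D^*$ is admissible. $\square$

### 3.3 The Algorithm

We identify a nonempty action sequence with the state-action pair executed at its last step.

*Forward pass.* Let $K_0$ contain only the empty sequence. For $t=0,\dots,T-1$, execute each $u\in K_t$ once and observe the state it reaches. Construct a cover of the list $(ua:u\in K_t,\ a\in A)$, and call its set of centers $K_{t+1}$.

*Backward pass.* For $u\in K_T$, let the continuation $\sigma_u$ be empty. For $t=T-1,\dots,0$ and each $u\in K_t$, execute $u\,a\,\sigma_v$ for every $a\in A$ and $v\in L(ua)$. Let $\sigma_u$ be the continuation $a\,\sigma_v$ with the highest return.

The output is the continuation of the empty sequence, extended arbitrarily after time $T$.

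**Lemma 4.** *With $(M,m)$-covers, the algorithm uses at most $2MmqT$ episodes and satisfies (4).*

*Proof.* Each time step uses at most $M$ episodes in the forward pass and $Mmq$ in the backward pass.

Let $J$ denote the return over the first $T$ steps, and put $\operatorname{reg}(u,\sigma)=\max_{\sigma'}J(u\sigma')-J(u\sigma)$. Suppose that $u'$ and $v$ are close and have length $t+1$. Then $J(u'\sigma)-J(v\sigma)$ is within $\gamma^t\epsilon$ of a number that does not depend on $\sigma$. Hence

$$\operatorname{reg}(u',\sigma)\le\operatorname{reg}(v,\sigma)+2\gamma^t\epsilon.$$

Let $e_t=\max_{u\in K_t}\operatorname{reg}(u,\sigma_u)$, so that $e_T=0$. For $u\in K_t$, take the first action $a$ of a continuation that maximizes $J$, and a candidate $v\in L(ua)$ close to $ua$. Then

$$\operatorname{reg}(u,\sigma_u)\le\operatorname{reg}(u,a\sigma_v)=\operatorname{reg}(ua,\sigma_v)\le e_{t+1}+2\gamma^t\epsilon.$$

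Thus $e_0\le2\epsilon H$. Later rewards contribute at most $\gamma^TH$. $\square$

With full knowledge, Lemma 4 gives the baseline of $2NqT$ episodes for every order. Combining it with Lemmas 3 and 1 gives the following.

**Theorem 1 (Upper bounds).** *If $\Theta$ has finite width $w$, then*

$$E_\Theta(N,q,T)\le32\,(2w)^{2N}q^3T.$$

*If, in addition, $\Theta$ does not contain $\mathbf k+\mathbf k$, then*

$$E_\Theta(N,q,T)\le2\,(w^2k)^{2w}NqT.$$

A total order has $w=k=1$, which recovers the baseline exactly. The algorithm never uses $\epsilon$, so its guarantee holds at every error bound for which the size is at most $N$.

## 4 Hard Domains

Our domains share the following frame. Fix a depth $n\ge1$ and an alphabet of $p$ actions, where $2\le p\le q$. Any remaining actions duplicate one of these. The states are the words of length at most $n$ and an absorbing sink. The start state is the empty word, and an action appends its letter. Words of length $n$ are *leaves* and lead to the sink. One unknown leaf $\ell$ has reward $1$, and all other states have reward $0$. We take

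$$H=n+1,\qquad\epsilon=\frac1{12H},\qquad T\ge H\ln(6H).$$

The difference $\theta(x,y)$ is $0$ if $x^+=y^+$. If $x^+$ and $y^+$ are distinct words $u,v$ of equal length, it is an element $\delta(u,v)$ chosen below. In all other cases it is $\infty$. The function $\delta$ is symmetric and does not depend on $\ell$. It must satisfy

$$\delta(ua,va)\le\delta(u,v).\tag{5}$$

We let $\beta$ be the identity, so that (5) implies (2). For each $\ell$ we need a monotone $\Delta R_\ell$ with

$$\Delta R_\ell(0)=0,\qquad\Delta R_\ell(\delta(\ell,v))\ge1\quad\text{for all leaves }v\ne\ell.\tag{6}$$

Monotonicity gives $\Delta R_\ell(\infty)\ge1$, so (1) holds. Here $B=H\,\Delta R_\ell$. The size is at most the largest number of pairwise far words of equal length.

**Lemma 5.** *If (5) and (6) hold and the size is at most $N$ for every $\ell$, then $E_\Theta(N,q,T)\ge p^n/2-1$.*

*Proof.* The optimal return is $\gamma^{n-1}>1/e$, whereas (4) is at most $1/3$. The output must therefore lead to $\ell$.

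Take a learner that uses at most $E$ episodes, fix its random choices, and answer every episode with zero rewards. Its episodes and its output reach at most $E+1$ leaves. If $\ell$ is any other leaf, the learner behaves in the same way and fails. For uniform $\ell$, its success probability is thus at most $(E+1)/p^n$. $\square$

The difficulty is to keep the size small for all leaves at once while respecting (5). For distinct words $u,v$ of equal length, define their *reduced pair* by deleting their longest common suffix. Appending the same letter to both words leaves this unordered pair unchanged. We will make one random choice per reduced pair. The next lemma shows that enough independence remains.

**Lemma 6.** *Any $b$ distinct words of equal length have at least $(b^2-1)/4$ distinct reduced pairs. For every leaf $\ell$, at least $(b^2-1)/4-nb$ of these contain no prefix of $\ell$.*

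*Proof.* Delete the longest suffix common to all the words, and group the results by their last letter. Record every pair of words from different groups. Repeat with a largest group until one word remains.

Every recorded pair is a reduced pair of the original words. Different rounds record words of different lengths, so no pair is recorded twice, and there are at most $n$ rounds. A round that passes from $b_i$ to $b_{i+1}$ words records at least

$$\frac{b_i(b_i-b_{i+1})}2\ge\frac{b_i^2-b_{i+1}^2}4$$

pairs. Summing proves the first claim. In each round, at most one word is a prefix of $\ell$, and it lies in fewer than $b$ recorded pairs. This proves the second claim. $\square$

### 4.1 Two Incomparable Chains

In the first domain, the learner lacks only two thresholds.

**Theorem 2.** *If $\Theta$ contains $\mathbf k+\mathbf k$ for $k=2^n$, then $E_\Theta(8n,q,T)\ge2^{n-1}-1$ for all $q\ge2$ and $T\ge(n+1)\ln(6n+6)$.*

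*Proof.* Take $p=2$. Colour each reduced pair red or blue, uniformly and independently. Give every pair of distinct words of equal length the colour of its reduced pair.

By Lemma 6, a given set of $4n$ words of equal length is monochromatic with probability at most $2^{5/4-4n^2}$. There are at most $n\,2^{4n^2}/(4n)!$ such sets. Since $2^{5/4}n<(4n)!$, we can fix a colouring in which none is monochromatic.

Number the leaves $0,\dots,k-1$ in lexicographic order. Let $i(u)$ and $j(u)$ be the first and the last leaf that extend $u$. Write the two incomparable chains as

$$\rho_0<\dots<\rho_{k-1},\qquad\lambda_0>\dots>\lambda_{k-1}.$$

For words $u<v$ of equal length, put

$$\delta(u,v)=\begin{cases}\rho_{j(v)}&\text{if }\{u,v\}\text{ is red},\\ \lambda_{i(u)}&\text{if }\{u,v\}\text{ is blue}.\end{cases}$$

Appending a letter preserves the colour and the order of the two words. It cannot increase $j(v)$ or decrease $i(u)$. Hence (5) holds.

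Let $\Delta R_\ell(d)=1$ if $d\ge\rho_\ell$ or $d\ge\lambda_\ell$, and let it be $0$ otherwise. This function is monotone and vanishes at $0$. Because the chains are incomparable, a red pair is close exactly when $j(v)<\ell$, and a blue pair is close exactly when $i(u)>\ell$. A pair containing $\ell$ meets neither condition, which gives (6).

Now take pairwise far words of equal length. Those with $j(u)<\ell$ have only blue pairs among them, so there are fewer than $4n$ of them. Those with $i(u)>\ell$ have only red pairs among them, so again there are fewer than $4n$. The only other possible word is a prefix of $\ell$. The size is therefore less than $8n$, and Lemma 5 applies. $\square$

### 4.2 A Large Antichain

The second domain needs no long chains. Its differences record polynomial fingerprints of the words.

**Theorem 3.** *Let $p\ge4n^2$ be prime, and let $\Theta$ have width at least $np^3$. Then $E_\Theta(13n,q,T)\ge p^n/2-1$ for all $q\ge p$ and $T\ge(n+1)\ln(6n+6)$.*

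*Proof.* Use the alphabet $\mathbb F_p$, and put $h_\alpha(u)=\sum_i u_i\alpha^{i-1}$. Consider the triples $(t,\alpha,Z)$ with $1\le t\le n$, $\alpha\in\mathbb F_p$, and $Z$ a subset of $\mathbb F_p$ with one or two elements. There are at most $np^3$ triples, so we can identify them with the elements of an antichain.

For each reduced pair $\{u',v'\}$, choose $\alpha$ uniformly and independently. For all words $u,v$ with this reduced pair, put

$$\delta(u,v)=\big(|u'|,\ \alpha,\ \{h_\alpha(u'),h_\alpha(v')\}\big).$$

Then (5) holds with equality.

Say that $\ell$ *marks* $(t,\alpha,Z)$ if $h_\alpha(\ell_1\cdots\ell_t)\in Z$. Let $\Delta R_\ell(d)=1$ if $d$ is at least some marked triple, and let it be $0$ otherwise. Since the triples form an antichain, $u$ and $v$ are far exactly when $\delta(u,v)$ is marked. If $u=\ell$, then $u'$ is a prefix of $\ell$, so the triple is marked. Hence (6) holds.

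Suppose that neither $u'$ nor $v'$ is a prefix of $\ell$. Their triple is then marked only if $\alpha$ is a root of one of two nonzero polynomials of degree less than $n$. This has probability at most $2n/p\le p^{-1/2}$.

Fix $\ell$ and a set of $13n$ words of equal length. By Lemma 6, the set has at least $(117n^2-1)/4$ reduced pairs that contain no prefix of $\ell$. Its words are therefore pairwise far with probability at most

$$p^{-(117n^2-1)/8}<p^{-14n^2}.$$

The number of choices of $\ell$ and of the set is at most $p^n\cdot n\,p^{13n^2}/(13n)!\le p^{14n^2}$. So some choice of the values $\alpha$ gives size less than $13n$ for every $\ell$, and Lemma 5 applies. $\square$

**Remark.** In both domains $\beta$ is the identity and may be revealed to the learner. One can instead reveal $\Delta R$ and hide $\beta$.

To do so, let $\ell$ lead through two new states $g,g'$ to the sink, move the reward to $g'$, and take $H=n+2$, with $\epsilon$ and $T$ adjusted accordingly. Give pairs $(u,a),(v,a')$ at leaves the difference $\delta(u,v)$, or $0$ if $u=v$. A pair at a leaf and any other pair have difference $\infty$, and all remaining differences follow the earlier rule. This $\theta$ does not depend on $\ell$.

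Let $\Delta R$ be $1$ at $\infty$ and $0$ elsewhere. Let $\beta_\ell(d)=d$ if the former $\Delta R_\ell(d)$ was $0$, and $\beta_\ell(d)=\infty$ otherwise. Conditions (1) and (3) are immediate. A difference increases only when one of two runs leaves $\ell$, and there $\beta_\ell$ gives $\infty$ by (6), so (2) holds. The bounds on the size and the proof of Lemma 5 carry over.

### 4.3 Differences in the Plane

The first experiment of [8] describes differences by pairs of nonnegative reals. With the coordinatewise order on such pairs, even a constant size does not help.

**Theorem 4.** *Let $\Theta=[0,\infty]^2$, ordered coordinatewise. For every integer $H\ge2$ and $T\ge H\ln(6H)$,*

$$E_\Theta(3,2,T)\ge2^{H-2}-1.$$

*This holds even if the learner knows that $\beta$ is the identity and that $\Delta R(d_1,d_2)=\min(L_1d_1,L_2d_2)$, with only the constants $L_1,L_2$ withheld.*

*Proof.* Take $p=2$, $n=H-1$ and $c=24H^2$. With $i(u)$ and $j(u)$ as in Section 4.1, put

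$$\delta(u,v)=\big(|c^{j(u)}-c^{j(v)}|,\ |c^{-i(u)}-c^{-i(v)}|\big),$$

$$\Delta R_\ell(d_1,d_2)=2\min(c^{-\ell}d_1,\ c^{\ell}d_2).$$

For words of length $t$, appending $0$ lowers $j$ by $2^{n-t-1}$ and preserves $i$. Appending $1$ raises $i$ by that amount and preserves $j$. Each coordinate of $\delta$ is thus multiplied by a factor of at most $1$, which proves (5).

For a leaf $v\ne\ell$, both $|c^{v-\ell}-1|$ and $|c^{\ell-v}-1|$ are at least $1/2$. This proves (6).

If $j(u),j(v)<\ell$, then $c^{-\ell}d_1\le1/c$. If $i(u),i(v)>\ell$, then $c^\ell d_2\le1/c$. In either case $B\le2H/c=\epsilon$. A pairwise far set of words of equal length therefore has at most one word on each side of $\ell$ and one prefix of $\ell$. The size is at most $3$, and Lemma 5 applies. $\square$

### 4.4 The Classification

**Corollary 1 (Trichotomy).** *Let $\Theta$ have width $w$, and let $N\ge13$, $q\ge2$ and $T\ge N\ln(6N)$. Write $E=E_\Theta(N,q,T)$. Exactly one of the following cases applies.*

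1. *The width is finite and $\Theta$ omits $\mathbf k+\mathbf k$ for some $k$. Then*
$$N/4-1\le E\le2(w^2k)^{2w}NqT.$$
2. *The width is finite and $\Theta$ contains $\mathbf k+\mathbf k$ for every $k$. Then*
$$2^{\lfloor N/8\rfloor-1}-1\le E\le32(2w)^{2N}q^3T.$$
3. *The width is infinite. Then $E\ge q^{\lfloor N/13\rfloor}/2-1$ whenever $q\ge N^2$ is prime. In particular, there is no bound of the form $g(N)\operatorname{poly}(q,T)$.*

*Proof.* The upper bounds are Theorem 1. For the first lower bound, apply Lemma 5 with $p=2$, $n=\lfloor\log_2N\rfloor$, $\delta\equiv\infty$, and $\Delta R_\ell$ the indicator of $\infty$. For the second, use Theorem 2 with $n=\lfloor N/8\rfloor$. For the third, use Theorem 3 with $n=\lfloor N/13\rfloor$ and $p=q$. To exclude a bound $g(N)\operatorname{poly}(q,T)$, fix $N$ and $T$ with $\lfloor N/13\rfloor$ above the degree of the polynomial, and let $q$ grow. $\square$

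The factor $w^{O(N)}$ in Theorem 1 is also needed.

**Corollary 2 (Dependence on the width).** *Let $N\ge13$ and $T\ge N\ln(6N)$. For every order of finite width $w\ge N^8$ and every $q\ge w^{1/4}$,*

$$\tfrac12\,w^{\lfloor N/13\rfloor/5}-1\le E_\Theta(N,q,T)\le32(2w)^{2N}q^3T.$$

*Proof.* Put $n=\lfloor N/13\rfloor$. Bertrand's postulate gives a prime $p$ with $w^{1/4}/2\le p\le w^{1/4}$. Then $p\ge N^2/2\ge4n^2$ and $np^3\le p^4\le w$. Also $p\ge w^{1/5}$, since $w\ge13^8>2^{20}$. Apply Theorems 3 and 1. $\square$

## 5 Conclusions

We have determined, for deterministic domains, how far the knowledge required in [8] can be reduced by omitting $\beta$ and $\Delta R$. For a fixed order of finite width without two arbitrarily long incomparable chains, the bound $2NqT$ survives up to a constant factor. For every other order, any learner needs exponentially many episodes in $N$ in the worst case.

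The results have several limits. The lower bounds also apply to the larger class of stochastic domains, but the upper bounds are proved only for deterministic ones. We count episodes, and constructing the covers may take exponential computation time. The size $N$ is measured per time step; over all time steps, SAGA would store $O(N^2)$ centers in the domains of Theorems 2 and 3. The constants withheld in Theorem 4 range over a doubly exponential interval.

Two questions remain. The first is the exact base of the exponential for two incomparable chains. The second is which orders of infinite width allow a bound $g(N)\operatorname{poly}(T)$ when there are only two actions. Theorem 4 shows that the plane does not.
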